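# Optimal Complexity of Quantized Safety Controllers under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case size and depth of tree-encoded safety controllers depend on the sampling period $\tau$ when the safety margin is fixed. We consider switched systems in $\mathbb R^n$ that have a common incremental Lyapunov function with quadratic bounds. Synthesis by approximate bisimulation uses a quantization step of order $\tau$ and guarantees a tree with $O(\tau^{-n})$ nodes and depth $O(\log(1/\tau))$. We show that $O(\log(1/\tau))$ nodes and depth $\log_2\log(1/\tau)+O(1)$ suffice for every compact safe set, with constants depending on the system and the specification. In every dimension $n\ge2$, a linear system with two modes shows that both bounds are optimal for trees that compare single coordinates with constants. The order of the quantization step, in contrast, cannot be improved. For $n\ge4$, we construct a smooth system for which every correct memoryless controller based on the uniform quantizer needs a step $O(\tau)$.

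## 1. Introduction

Approximately bisimilar symbolic models provide correct controllers for incrementally stable switched systems [2, 3]. In [1], Girard showed that these controllers can be chosen as functions of a uniformly quantized state, and proposed to store them as trees. For a quantizer of accuracy $\eta$, the tree has $O(\eta^{-n})$ nodes and depth $O(n\log(1/\eta))$. The approximation theorem of [1] ties $\eta$ to the sampling period: at fixed precision, $\eta=O(\tau)$. Sampling faster therefore raises the memory bound like $\tau^{-n}$, although the specification has not changed.

Later work has developed other determinization and tree-learning algorithms [4, 5], as well as multi-layered abstractions [6]. These methods are effective in experiments. To our knowledge, no general bound on the size of the tree better than a power of $1/\tau$ was available, and no lower bound in $\tau$ was known.

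This paper settles the dependence on $\tau$ for safety specifications with a fixed margin, when the Lyapunov function has quadratic bounds. Our main contribution (Theorem 1) is that a tree with $O(\log(1/\tau))$ nodes and depth $\log_2\log(1/\tau)+O(1)$ always suffices. The dimension and the number of modes affect only the constants. We then give two examples. The first (Theorem 2, $n\ge2$) shows that both bounds are optimal for trees of coordinate comparisons. The second (Theorem 3, $n\ge4$) shows that $\eta=O(\tau)$ can be necessary for a memoryless, uniformly quantized controller to exist at all. Thus the order of the resolution and of the array size in [1] is optimal in general, while the bound for trees improves exponentially.

Several ingredients come from earlier work. We use extremal aiming [7, 8] and the geometric spacing of logarithmic quantizers [9]. Committing to a mode in order to avoid chattering is the principle of hysteresis feedback [10], and using the plant state to carry information goes back at least to [11]. Sampled discontinuous feedbacks are known to tolerate measurement errors of order $\tau$ [12]. The obstruction behind our examples is Buridan's principle [13], which underlies the known failure of memoryless obstacle avoidance under adversarial measurement noise [10]. That failure does not imply our lower bounds, because quantization errors are determined by the state and our examples involve no noise.

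## 2. Quantized Controllers for Switched Systems

### 2.1. Switched systems

We consider
$$\Sigma:\quad \dot{\mathbf x}(t)=f_{\mathbf p(t)}(\mathbf x(t)),\qquad \mathbf x(t)\in\mathbb R^n,\quad \mathbf p(t)\in P,$$
where $P$ is finite, the $f_p$ are locally Lipschitz, and switching signals are piecewise constant.

**Assumption 1.** There are a smooth function $\mathcal V$ and constants $\underline\alpha,\overline\alpha,\kappa>0$ such that, for all $x,y\in\mathbb R^n$ and $p\in P$,
$$\underline\alpha\|x-y\|^2\le \mathcal V(x,y)\le\overline\alpha\|x-y\|^2,$$
$$\partial_x\mathcal V(x,y)\cdot f_p(x)+\partial_y\mathcal V(x,y)\cdot f_p(y)\le-\kappa\mathcal V(x,y).\tag{1}$$

This is the common $\delta$-GUAS Lyapunov function of [1, 2], with quadratic comparison functions. The building model of [1] satisfies it.

Fix a compact safe set $Y_S$ and a margin $\varepsilon>0$. Let $\mathrm{Cont}_\varepsilon(Y_S)$ be the set of points whose closed $\varepsilon$-ball lies in $Y_S$. Let $X_\varepsilon$ be the set of initial states from which some switching signal keeps the state in $\mathrm{Cont}_\varepsilon(Y_S)$ forever. This set does not depend on $\tau$.

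### 2.2. Controllers and trees

**Definition 1.** A *controller* is a map $\mathcal C:\mathbb R^n\to P$. A *closed-loop trajectory* with period $\tau$ and measurement error $\eta$ uses the mode $\mathcal C(\hat x^k)$ on $[k\tau,(k+1)\tau)$, where $\|\hat x^k-\mathbf x(k\tau)\|\le\eta$. The controller is *correct* if every error-free closed-loop trajectory from $X_\varepsilon$ is in $Y_S$ at all sampling instants.

The quantizer $Q_\eta$ of [1] rounds each coordinate to the nearest multiple of $2\eta/\sqrt n$, so that $\|Q_\eta(x)-x\|\le\eta$. A *quantized controller* has the form $\mathcal K_d\circ Q_\eta$.

The guarantee for the controllers of [1] is that their domain contains every state from which the sampled system can be kept in $\mathrm{Cont}_{2\varepsilon}(Y_S)$ [3, Theorem 3.7 of the arXiv version]. For small $\tau$, these states belong to $X_\varepsilon$. A correct controller therefore offers at least that guarantee.

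**Definition 2.** A *tree* is a finite binary decision tree whose internal nodes compare one coordinate with a constant and whose leaves are labeled by modes.

The number of nodes measures memory, and the depth measures execution time. We use the following terminology.

- A family of trees $(\mathcal T_\tau)$ is *small* if $\mathcal T_\tau$ has $O(\log(1/\tau))$ nodes and depth at most $\log_2\log(1/\tau)+O(1)$ as $\tau\to0$.
- A *segment* for such a family is a piece of trajectory, on any time interval, along which the mode is the value of $\mathcal T_\tau$ at the latest measurement.
- A property holds *for fast sampling* if there are $c,\tau_0>0$ such that it holds whenever $\tau\le\tau_0$ and the measurement error is at most $c\tau$.

Divide a bounded box into cubes of side $h$, independent of $\tau$. Assign a small family to each cube and a constant mode to the exterior. The resulting family is small, since locating the cube takes a tree of constant size. We call this operation *grafting*.

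## 3. Synthesis of Safety Controllers of Logarithmic Size

We shall keep the state near the set where a minimum of smooth functions is negative. Each function is decreased by some mode. Where several functions tie, a coarse tree may alternate between modes that undo each other's progress. A controller with memory would commit to one mode for a while. Our controller achieves the same effect by recording its choice in the position of the plant.

Only one component of the construction depends on $\tau$, and we describe it first.

### 3.1. Forcing a binary decision

Let $v_p=f_p(x_0)$ and $v_{p'}=f_{p'}(x_0)$ be linearly independent. Choose two coordinates on which their projections are independent. There are linear forms $\lambda,\mu$ in these two coordinates with
$$\lambda(v_p)=\lambda(v_{p'})=1,\qquad \mu(v_p)=1,\qquad\mu(v_{p'})=-1.$$
We call $\mu$ a *splitting form* for $(p,p')$.

**Lemma 1.** *Let $U$ be a bounded set on which $\lambda(f_p)$, $\lambda(f_{p'})$, $\mu(f_p)$ and $-\mu(f_{p'})$ lie in $[0.9,1.1]$. For every $\mu_0\in\mathbb R$ and $d>0$, there is a small family with modes in $\{p,p'\}$ such that, for fast sampling, every segment in $U$ of duration at least $3d$ ends in $\{|\mu-\mu_0|\ge d\}$.*

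**Proof.** Put $g=\mu-\mu_0$. Name the two coordinates $x_1,x_2$ so that $x_2$ has a nonzero coefficient in $\mu$. The values of $x_1$ at the points where $g=0$ and $\lambda\in d\mathbb Z$ form an arithmetic progression $A$.

Take a bounded range of $x_1$ that contains the projection of a neighborhood of $U$ and has its endpoints in $A$. For a constant $\alpha>0$, cut it at the points
$$a\pm\tau\big((1+\alpha)^j-1\big),\qquad j\ge0,$$
where $a$ runs over the points of $A$ in the range. This gives $O(\log(1/\tau))$ intervals. The one containing $x_1$ has length at most $\alpha(\operatorname{dist}(x_1,A)+\tau)$.

The tree finds this interval by binary search and replaces $x_1$ by its left endpoint in $g$. It returns $p$ if the result is positive and $p'$ otherwise. This last test is one comparison on $x_2$, so the family is small.

Since $(\lambda,g)$ are affine coordinates of the $(x_1,x_2)$-plane,
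$$\operatorname{dist}(x_1,A)\le C\big(|g|+\operatorname{dist}(\lambda,d\mathbb Z)\big).$$
If $\alpha$ and $c$ are small, the number whose sign is tested differs from the true value of $g$ by at most $\frac1{20}(|g|+\operatorname{dist}(\lambda,d\mathbb Z)+\tau)$. Hence the selected mode increases $|g|$ at rate at least $0.9$ whenever the sampled state satisfies
$$|g|\ge\tfrac1{10}\big(\operatorname{dist}(\lambda,d\mathbb Z)+\tau\big).\tag{2}$$

Within time $d/0.9+2\tau$, a segment has a sample with $\operatorname{dist}(\lambda,d\mathbb Z)\le1.1\tau$. Let $g_j$ be the value of $g$ at the $j$-th sample after that one. There, (2) holds if $|g_j|\ge(0.11j+0.21)\tau$.

If $|g_0|\ge0.21\tau$, then $|g_1|\ge0.9\tau$. Otherwise, either mode gives $|g_1|\ge0.69\tau$. By induction, $|g_j|\ge j\tau/2$ and (2) holds for all $j\ge1$. Thus $|g|\ge d$ from time $2d/0.9+3\tau$ onward, and this time is less than $3d$ for small $\tau$. ∎

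### 3.2. Barrier functions

The next lemma provides a barrier function. Its third property will allow us to use a linear function of the state as a local clock.

**Lemma 2.** *Let Assumption 1 hold and $X_\varepsilon\neq\emptyset$. There are smooth functions $\psi_1,\dots,\psi_M$ and modes $p_1,\dots,p_M$ with the following properties. Put $b=\min_i\psi_i$ and $\Gamma=\{b=0\}$. For $x\in\Gamma$, put $I(x)=\{i:\psi_i(x)=0\}$ and $P(x)=\{p_i:i\in I(x)\}$. Then:*

1. *$b<0$ on $X_\varepsilon$, and $\{b\le\delta\}$ is a compact subset of $Y_S$ for some $\delta>0$;*
2. *$\nabla\psi_i(x)\cdot f_{p_i}(x)<0$ for $x\in\Gamma$ and $i\in I(x)$;*
3. *$0\notin\operatorname{conv}\{f_p(x):p\in P(x)\}$ for $x\in\Gamma$.*

**Proof.** Let $B(x)=\min_{y\in\overline{X_\varepsilon}}\mathcal V(x,y)$ and $\delta=\underline\alpha\varepsilon^2/4$. The set $S=\{B\le4\delta\}$ is compact and contained in $Y_S$.

For $\xi\in S$, choose a minimizer $y_\xi$ in the definition of $B(\xi)$. Some mode $p_\xi$ satisfies $\partial_y\mathcal V(\xi,y_\xi)\cdot f_{p_\xi}(y_\xi)\ge0$. Otherwise, $\mathcal V(\xi,\cdot)$ would decrease by a fixed amount along every trajectory starting near $y_\xi$. Some of these trajectories remain in $X_\varepsilon$, which would contradict minimality.

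Define $\phi_\xi(x)=\mathcal V(x,y_\xi)+\|x-\xi\|^2$. Using (1),
$$\phi_\xi(x)\ge B(x)+\|x-\xi\|^2,\qquad \phi_\xi(\xi)=B(\xi),\qquad \nabla\phi_\xi(\xi)\cdot f_{p_\xi}(\xi)\le-\kappa B(\xi).$$
By uniform continuity, there is $r>0$ with $r^2\le\delta$ such that
$$\nabla\phi_\xi(x)\cdot f_{p_\xi}(x)<0\quad\text{if }x,\xi\in S,\ \|x-\xi\|\le r,\ B(x)\ge\delta.\tag{3}$$
By compactness, choose $\xi_1,\dots,\xi_M$ with $\min_i\phi_{\xi_i}\le B+r^2/2$ on $S$. Set $p_i=p_{\xi_i}$ and $\psi_i=\phi_{\xi_i}-a_i$, where $a_i\in[2\delta,2\delta+r^2/2]$.

We have $b\ge B-5\delta/2$ everywhere, and $b\le B+r^2/2-2\delta$ on $S$. This gives property 1. If $x\in\Gamma$ and $i\in I(x)$, then $B(x)\ge2\delta-r^2/2\ge\delta$ and
$$B(x)+\|x-\xi_i\|^2\le a_i\le B(x)+r^2.$$
So (3) gives property 2.

It remains to choose the $a_i$. For a nonempty index set $I$, let $E_I$ be the set of $x\in S$ with $0\in\operatorname{conv}\{f_{p_i}(x):i\in I\}$. Take $x,y\in E_I$, with corresponding convex weights $w,w'$. Averaging (1) with the weights $w$ gives
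$$\kappa\underline\alpha\|x-y\|^2\le\Big|\partial_y\mathcal V(x,y)\cdot\sum_{i\in I}(w_i-w_i')f_{p_i}(y)\Big|\le C\|x-y\|\,\|w-w'\|,$$
because $\partial_y\mathcal V$ is smooth and vanishes on the diagonal.

Thus $E_I$ is a Lipschitz image of a subset of a simplex of dimension $|I|-1$. Its image under $(\phi_{\xi_i})_{i\in I}$ has measure zero in $\mathbb R^I$. Choose the $a_i$ so that $(a_i)_{i\in I}$ avoids this image for every $I$. Then no $x\in\Gamma$ belongs to $E_{I(x)}$, which is property 3. ∎

### 3.3. Local controllers

We now decrease $b$ near one point of $\Gamma$. It is important that $U$ and $\gamma$ below do not depend on $\sigma$.

**Proposition 1.** *In the setting of Lemma 2, every $x_0\in\Gamma$ has a neighborhood $U$ and a constant $\gamma>0$ with the following property. For every $\sigma>0$, there is a small family with modes in $P(x_0)$ such that, for fast sampling, every segment $\mathbf x:[t_0,t_1]\to U$ satisfies*
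$$b(\mathbf x(t_1))\le b(\mathbf x(t_0))-\gamma(t_1-t_0)+\sigma.\tag{4}$$

**Proof.** *Step 1: coordinates.* Write $v_p=f_p(x_0)$. Choose a minimal set $P_0\subseteq P(x_0)$ such that every $i\in I(x_0)$ has some $p\in P_0$ with $\nabla\psi_i(x_0)\cdot v_p<0$. Number its elements $1,\dots,m$. Only these modes will be used. Let
$$b_p=\min\{\psi_i: i\in I(x_0),\ \nabla\psi_i(x_0)\cdot v_p<0\}.$$
On a small ball $U_0$ around $x_0$, we have $b=\min_pb_p$, and mode $p$ decreases $b_p$ at a fixed positive rate. If $m=1$, a constant controller proves the result. Assume $m\ge2$.

By Lemma 2, some linear form $\ell$ is positive on $v_1,\dots,v_m$. By minimality, no $v_p$ is a nonnegative combination of the others. Consequently, any two or three of these vectors are linearly independent.

If $m=2$, set $n_0=1$ and let $\mu_1$ be a splitting form for $(2,1)$.

If $m\ge3$, set $n_0=2$ and take splitting forms for the three pairs among $1,2,3$. A single form cannot have opposite signs on all three pairs. Hence two of them, $\mu_1$ and $\mu_2$, are independent on $\operatorname{span}(v_1,v_2,v_3)$. Perturb $\ell$ slightly so that $\ell,\mu_1,\mu_2$ are independent on that space.

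In both cases, put $\mu=(\mu_1,\dots,\mu_{n_0})$ and $\omega_p=\mu(v_p)/\ell(v_p)$. The convex hull $\Omega$ of the $\omega_p$ has nonempty interior in $\mathbb R^{n_0}$. Fix $\bar\omega$ and $\nu>0$ such that $\Omega$ contains the sup-norm ball of radius $4\nu$ around $\bar\omega$. Shrink $U_0$ so that Lemma 1 applies there to each $\mu_j$, and so that $0<\ell_-\le\ell(f_p)\le\ell_+$ on $U_0$.

For parameters $s,G>0$, define
$$\theta=\frac{\ell(x)}s,\qquad z=\frac{\mu(x)}s,\qquad \chi_p=\max\Big\{0,\,1-\frac{b_p(x)-\min_{p'}b_{p'}(x)}{Gs}\Big\}.$$
We use $\theta$ as time and $z$ as memory. The function $\chi_p$ indicates whether $b_p$ is nearly minimal. There are $C_0,\gamma_0>0$, independent of $s$ and $G$, such that almost everywhere along segments in $U_0$,
$$\Big\|\frac{dz}{d\theta}\Big\|\le C_0,\qquad \Big|\frac{db_p}{d\theta}\Big|\le C_0s,\qquad\Big|\frac{d\chi_p}{d\theta}\Big|\le\frac{2C_0}G,\tag{5}$$
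and $db_p/d\theta\le-\gamma_0s$ in mode $p$. We always take $G\ge2C_0/\nu$.

*Step 2: programs.* A *program* divides an interval $[0,D)$ into finitely many consecutive *stages*, each with a rule. We implement it by grafting on a grid of side $h$ covering a neighborhood of $\overline{U_0}$. At the center of each cube, we evaluate $\theta$, $z$ and the $\chi_p$. The value $\theta\bmod D$ selects a stage, whose rule assigns to the cube either a mode or a family from Lemma 1. Every program thus gives a small family.

For segments in $U\subseteq U_0$, let $e$ bound two kinds of errors:

- the differences $\|\mu(f_p(x))/\ell(f_p(x))-\omega_p\|$ for $x\in U$;
- the differences between the values of $\theta,z,\chi_p$ at the current state and at the center of the cube containing the latest measurement.

The first kind is made small by shrinking $U$. The second is $O((h+\tau)/s)$. Below, $o(1)$ denotes a quantity that tends to zero with $e$, for a fixed program, uniformly in $s$ and in the segment, for fast sampling.

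Within $\theta$-time $e$ of a stage boundary, the neighboring rule may be applied. This moves $z$ by only $O(e)$. We write $\vartheta$ for the $\theta$-time since the start of the current stage. There are three types of stages.

**Splitting.** Fix a coordinate $z_j$ and a set of levels spaced by $\rho$. The stage has length $D'$, where $C_0D'\le\rho/20$ and $D'/\ell_+\le\rho$. Each cube receives the family of Lemma 1 for the nearest level, with $d=sD'/(6\ell_+)$.

If $z_j$ starts within $\rho/4$ of a level, that level remains the nearest. Its family is then used for a real time at least $s(D'-2e)/\ell_+\ge3d$, when $e$ is small. Otherwise, $z_j$ stays at least $\rho/5$ away from all levels. In both cases, it ends at distance at least $D'/(6\ell_+)-o(1)$ from all levels.

**Tracking.** Fix an $\ell^q$ norm $N$, with $2\le q<\infty$, and a collection of Lipschitz paths $\zeta(\vartheta)$, called *beams*. Their velocities are within sup-distance $2\nu$ of $\bar\omega$, and their mutual $N$-distances are at least some $r>0$. The rule finds the nearest beam and chooses $p$ minimizing $\nabla N(z-\zeta)\cdot\omega_p$ (any $p$ if $z=\zeta$).

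For $w\ne0$, we have $\dot\zeta-2\nu w/N(w)\in\Omega$ and $\nabla N(w)\cdot w=N(w)$. Therefore
$$\min_p\nabla N(w)\cdot(\omega_p-\dot\zeta)\le-2\nu.$$
Suppose $z$ starts within $r_0+o(1)$ of a beam, where $r_0<r/2$. Fix any $r_1>0$ with $r_0+2r_1<r/2$. For small $e$, whenever the distance to this beam lies in $[r_1,r_0+2r_1]$, the rule selects this beam. By continuity of $\nabla N$ away from zero, the distance then decreases at rate at least $\nu$. Hence
$$N(z-\zeta)\le\max\{r_0-\nu\vartheta,0\}+o(1).\tag{6}$$

**Flight.** Here each beam is labeled by a mode $p$ and has constant velocity $\omega_p$. The mutual distances have a positive lower bound. The rule applies the label of the nearest beam. If $z$ starts within $o(1)$ of a beam, it drifts from it at rate at most $e$. It therefore stays within $o(1)$ of that beam, and the same mode is used throughout, except near the stage boundaries.

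*Step 3: rounding and writing.* After each tracking stage, we move the origin of $z$ by $\bar\omega$ times the length of the stage. These shifts are constants of the program, and the origin is reset at the start of each run.

The operation $\mathrm{Round}(\rho)$ begins by splitting $z_1$ at the levels $\rho(\mathbb Z+\frac12)$. If $n_0=2$, it then splits $z_2$ at the same levels, in a stage so short that half of the first gap survives. Now $z$ is within sup-distance $\rho/2-d'$ of a point of $\rho\mathbb Z^{n_0}$, for a fixed $d'>0$.

Choose $q$ with $2^{1/q}(\rho/2-d')<\rho/2$, and track the beams $\rho\mathbb Z^{n_0}+\vartheta\bar\omega$ for time $\rho/\nu$. By (6), *every* input $z_{\rm in}$ produces
$$z=\zeta+o(1),\qquad\zeta\in\rho\mathbb Z^{n_0},\qquad\|\zeta-z_{\rm in}\|_\infty\le0.6\rho.\tag{7}$$
The length of this operation is at most a constant times $\rho$.

The operation $\mathrm{Write}(\rho,p)$, for $\rho\le1$, starts from $z=\zeta+o(1)$ with $\zeta\in\rho\mathbb Z^{n_0}$. It tracks the beams
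$$\rho\mathbb Z^{n_0}+\vartheta(\bar\omega+\nu\chi_p\mathbf e_1)$$
for time $\rho/\nu$, where $\mathbf e_1$ is the first basis vector and $\chi_p$ is evaluated at the current state. Their velocities are admissible by (5). It then performs $\mathrm{Round}(\rho)$. By (6) and (7), the output is
$$z=\zeta+\beta\rho\mathbf e_1+o(1),\qquad\beta\in\{0,1\},\qquad|\beta-\chi_p|<0.7,\tag{8}$$
with $\chi_p$ evaluated just before the rounding.

*Step 4: the program.* Let $L\ge3$ be an integer.

Suppose first that $m\ge3$. The program is $\mathrm{Round}(1)$ followed by one *block*. The block starts with $\mathrm{Write}(2^{-p},p)$ for $p=1,\dots,m$. These operations bring $z$ within $o(1)$ of $z_\beta+\mathbb Z^2$, where
$$z_\beta=\sum_p\beta_p2^{-p}\mathbf e_1,\qquad \beta\in\{0,1\}^m.$$
Their lengths do not depend on $G$. Choose $G$ so large that each $\chi_p$ varies by less than $0.3$ over all of them. Some $\chi_p$ initially equals $1$, so (8) gives $\beta\ne0$. Let $p(\beta)$ be the first index with $\beta_p=1$.

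The points $z_\beta$ are distinct modulo $\mathbb Z^2$. A tracking stage of length one, with beams $z_\beta+\mathbb Z^2+\vartheta(\bar\omega+z'_\beta-z_\beta)$, moves them to nearby points $z'_\beta$. Choose these so that
$$z'_\beta-z'_{\beta'}\notin\mathbb Z^2+\mathbb R\,(\omega_{p(\beta)}-\omega_{p(\beta')})\qquad(\beta\ne\beta').$$
This is possible because each excluded set has measure zero in $\mathbb R^2$.

The block ends with a flight of length $F=L$ along the beams $z'_\beta+\mathbb Z^2+\vartheta\omega_{p(\beta)}$, labeled $p(\beta)$. They never meet. By periodicity and compactness, their mutual distances have a positive lower bound on $[0,F]$.

Suppose now that $m=2$, so that $\omega_1<\omega_2$. The program is $\mathrm{Round}(L)$ followed by $L$ blocks, each starting within $o(1)$ of $L\mathbb Z$. A block performs $\mathrm{Write}(1,2)$ and then a flight of length $F=(L-2)/(\omega_2-\omega_1)$ along
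$$L\mathbb Z+\vartheta\omega_1\ \ \text{(label 1)},\qquad L\mathbb Z+1+\vartheta\omega_2\ \ \text{(label 2)}.$$
These beams stay at distance at least $1$ from each other. After moving the origin by $F\omega_1$, the state is within $1+o(1)$ of $L\mathbb Z$. The block ends by tracking $L\mathbb Z+\vartheta\bar\omega$ for time $1/\nu$, which restores its starting condition.

*Step 5: decrease of $b$.* In every block, the flight mode $p$ satisfies $b_p\le b+Gs$ at some moment before the flight. Indeed, a written bit equal to $1$ implies $\chi_p>0$ by (8). If $m=2$ and the bit is $0$, then $\chi_2<1$, so $b_1=b$ at that moment.

Apart from its flight, a block has length at most $C_1$. The initial rounding has length at most $C_2$ times the number of blocks. Neither $C_1$, $C_2$ nor $G$ depends on $L$. Since $b\le b_p$, the change of $b$ over a complete run is at most the number of blocks times
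$$s\big(G+C_0(C_1+C_2)-\gamma_0F+o(1)\big).$$
Choose $L$ so that $\gamma_0F\ge G+C_0(C_1+C_2)+2$. This fixes the program and its length $D$. Next fix $e$ small enough for all the preceding estimates, and choose $U$ accordingly. Every complete run then decreases $b$ by at least $s$.

A segment on $[t_0,t_1]$ contains at least $\ell_-(t_1-t_0)/(sD)-2$ complete runs. The incomplete runs at its ends increase $b$ by at most $2C_0sD$. Thus (4) holds with $\gamma=\ell_-/D$, provided $2s(1+C_0D)\le\sigma$. Given $\sigma$, choose such an $s$, then $h$, and finally $c$ and $\tau_0$. ∎

### 3.4. Safety controllers

It remains to join the local controllers. We do so along hyperplanes that all relevant modes cross in the same direction.

**Theorem 1.** *Let $\Sigma$ satisfy Assumption 1, let $Y_S$ be compact, and let $\varepsilon>0$. There are $c,C,\tau_0>0$ such that, for every $\tau\le\tau_0$, some tree $\mathcal T_\tau$ has the following properties:*

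1. *it has at most $C\log(1/\tau)$ nodes and depth at most $\log_2\log(1/\tau)+C$;*
2. *every closed-loop trajectory from $X_\varepsilon$ with measurement error at most $c\tau$ stays in $Y_S$ for all $t\ge0$.*

*In particular, the quantized controller $\mathcal T_\tau\circ Q_\eta$ is correct for every $\eta\le c\tau$.*

**Proof.** We may assume $X_\varepsilon\ne\emptyset$ and apply Lemma 2. Each $x\in\Gamma$ is the center of an open ball $B_x$ with two properties. First, $P(x')\subseteq P(x)$ for $x'\in\Gamma\cap B_x$. Second, some linear form is positive on $f_p(x')$ for all $p\in P(x)$ and $x'\in\overline{B_x}$. Call such forms *clocks* for $B_x$. They make up an open set.

By compactness, there is $r>0$ such that every ball $B(y,4r)$ with $y\in\Gamma$ lies in some $B_x$. For each $y$, choose such a $B_x$ and $n$ independent clocks for it. Choose an open parallelepiped around $y$ whose faces lie in level sets of these clocks. Take it small enough to lie in $B(y,r)$ and in the neighborhood of $y$ given by Proposition 1.

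Finitely many of these parallelepipeds, $\Pi_1,\dots,\Pi_J$, cover $\Gamma$. Let $y_1,\dots,y_J$ be their base points and $\gamma$ the least of their rates. Choose $0<\Delta\le\delta$ with $\{|b|\le\Delta\}\subseteq\bigcup_j\Pi_j$. Choose $T>0$ so that, for time $T$, every trajectory from $\Gamma$ stays in $\{|b|<\Delta\}$ and within $r/2$ of its initial state. Apply Proposition 1 at each $y_j$ with
$$\sigma=\frac{\gamma T}{2(2nJ+1)}.$$
Graft the resulting families on a grid of side $h$ covering a neighborhood of $Y_S$. A cube receives the family of the first $\Pi_j$ containing its center, or an arbitrary mode if there is none. This gives property 1.

Consider a closed-loop trajectory with $\mathbf x(t_0)\in\Gamma$, on the interval $[t_0,t_0+T]$. For fast sampling, the center of the cube in use is within $h'=2\sqrt n\,h$ of the state. For small $h$, that center lies in $\bigcup_j\Pi_j$ and in $B(\mathbf x(t_0),r)$.

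Call $\Pi_j$ *relevant* if it meets $B(\mathbf x(t_0),r)$. For a relevant $\Pi_j$, the ball $B(y_j,4r)$ contains this piece of trajectory and the base points of all relevant parallelepipeds. Hence every mode used belongs to $P(x)$, where $B_x$ is the ball chosen for $y_j$. The clocks defining $\Pi_j$ therefore increase at a rate bounded below independently of $h$ and $\tau$.

It follows that the trajectory is within $h'$ of a given face hyperplane of a relevant $\Pi_j$ during at most one interval, of length $O(h)$. Remove these intervals. At most $2nJ+1$ intervals remain. On each of them, the state and the cube center stay on the same fixed side of every such hyperplane. Thus the family of a single $\Pi_j$ is used, and the state stays in $\Pi_j$. Summing (4) gives
$$b(\mathbf x(t_0+T))\le-\gamma T+(2nJ+1)\sigma+O(h)<0\tag{9}$$
for a sufficiently small fixed $h$.

Suppose a trajectory from $X_\varepsilon$ reaches $b=\Delta$. Let $t_0$ be the last earlier time at which $b=0$. Reaching $\Delta$ takes longer than $T$, so $b(\mathbf x(t_0+T))>0$. This contradicts (9). The trajectory therefore stays in $\{b<\Delta\}\subseteq Y_S$. ∎

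The dimension disappears from the growth rate because only the trees of Lemma 1 grow as $\tau\to0$. Each of them reads two coordinates, and a path from the root enters at most one of them.

**Remark 1.** The constants come from compactness arguments and may be very large. The trees need not determinize the particular set-valued map computed in [1], and their splits need not be at midpoints.

## 4. Limits of Complexity Reduction

In both examples below, the controller must decide on which side to pass an obstacle.

### 4.1. Size and depth of the tree

Let $n\ge2$ and $P=\{-1,1\}$, and consider
$$\dot x_1=-\frac{3+p}2x_1,\qquad\dot x_2=-\frac{3-p}2x_2,\qquad \dot x_i=-x_i\quad(i\ge3).\tag{10}$$
Assumption 1 holds with the squared Euclidean distance. For $x_1,x_2>0$, put
$$\xi_i=-\ln x_i\ \ (i=1,2),\qquad u=(\xi_1+\xi_2)/3,\qquad y=\xi_1-\xi_2.$$
Then $\dot u=1$ and $\dot y=p$. Let
$$Y_S=[-5,5]^n\setminus\{x_1,x_2>0,\ 2<u<3,\ |y|<1\}.$$

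Let $X^0$ consist of the states with $u=0$, $|y|\le3$ and $x_i=0$ for $i\ge3$. From $X^0$, apply the constant mode $1$ if $y\ge0$ and $-1$ otherwise. Then $|y|\ge u$ at all times. These trajectories, together with the origin, form a compact subset of the interior of $Y_S$. We can therefore fix $\varepsilon>0$ with $X^0\subseteq X_\varepsilon$.

**Theorem 2.** *For system (10), this specification and $\tau\le1/4$, suppose a correct controller depends on the state only through $N$ fixed comparisons of single coordinates with constants. Then $N\ge\log_3(1/\tau)$. In particular, every correct tree has at least $\log_3(1/\tau)$ internal nodes and depth at least $\log_2\log_3(1/\tau)$.*

**Proof.** Consider the initial states in $X^0$ with $y\in2\tau\mathbb Z$, and let $K=\lfloor2/\tau\rfloor+1$. At step $K$ we have $2<u<3$, so all their trajectories satisfy $|y|\ge1$. The highest initial state leads to $y\ge1-3\tau>0$, and the lowest to $y<0$. Hence two adjacent initial states lead to opposite sides of the obstacle.

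Let $D_k$ be the distance between the $y$-values of these two trajectories at step $k$. Then $D_0=2\tau$ and $D_K\ge2$. For $k\le K$, $D_k$ is a multiple of $2\tau$, and it is nonzero because equal states have equal futures. We have $D_{k+1}=D_k$ unless some comparison separates the two states, in which case $D_{k+1}\le D_k+2\tau$.

Order the comparisons that separate them before step $K$ by the first step at which they do so: $k_1\le k_2\le\cdots$. Comparison $j$ is a threshold on $\xi_1$ or $\xi_2$. At step $k_j$, the two values of that coordinate are $D_{k_j}/2$ apart and enclose the threshold. Both increase by at least $\tau$ per step. So this comparison separates the states during at most
$$D_{k_j}/(2\tau)+1\le D_{k_j}/\tau$$
steps, and contributes at most $2D_{k_j}$ to the growth of their distance.

Consequently $D_{k_j}\le2\tau+2\sum_{i<j}D_{k_i}$, which gives $D_{k_j}\le2\tau3^{j-1}$ by induction. The same estimate at step $K$ yields $2\le D_K\le2\tau3^N$. ∎

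Comparing a coordinate of $Q_\eta(x)$ with a constant amounts to comparing the same coordinate of $x$ with a constant. Theorem 2 thus also applies to trees composed with $Q_\eta$, for every $\eta$. It matches Theorem 1 up to a constant factor in size and an additive constant in depth.

### 4.2. Resolution of the quantizer

The second example has two auxiliary coordinates. One sets the speed, so that the sampled states fall almost exactly on a lattice containing the quantizer thresholds. The other generates tiny deviations that select the side of each threshold.

**Theorem 3.** *For every $n\ge4$, there are a smooth two-mode system satisfying Assumption 1, a compact set $Y_S$ and a margin $\varepsilon>0$ such that, whenever $\tau\le1/10$ and $\eta\ge\sqrt n\,\tau$, no quantized controller $\mathcal K_d\circ Q_\eta$ is correct.*

**Proof.** *The system.* Let $W_1,W_2,\dots$ list the polynomials in one variable with rational coefficients, each infinitely often. Choose smooth functions $\varphi_j$ with disjoint compact supports and $\varphi_j(2^{-j})=1$. Define
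$$w(u,\zeta)=\sum_{j\ge1}c_j\varphi_j(\zeta)W_j(u),$$
where $c_j>0$ is so small that the $j$-th term has $C^j$ norm at most $2^{-j-2}$ on $\{|u|\le j+4\}$. Then $w$ is smooth, and $|w|\le1/4$ for $|u|\le5$.

Put $u=(x_1+x_2)/3$ and $y=x_1-x_2$. For $p=\pm1$, let $g_p$ be the vector field
$$\dot u=x_3,\qquad\dot y=x_3\big(p+\partial_uw(u,x_4)\big),\qquad\dot x_i=0\quad(i\ge3).$$
Under $g_p$, the variable $\tilde y=y-w(u,x_4)$ has derivative $x_3p$. Let
$$R=\{-1\le u\le4,\ |y|\le10,\ 1\le x_3\le2,\ 0\le x_4\le1,\ x_i=0\ (i>4)\}.$$
Take a smooth cutoff $\varphi:\mathbb R^n\to[0,1]$, equal to $1$ near $R$, with compact support in $\{|u|<5,\ x_3>1/2\}$. Take a point $x^*$ with $u(x^*)=10$, and set
$$f_p(x)=\varphi(x)g_p(x)+(1-\varphi(x))(x^*-x).$$

*Incremental stability.* These fields have a global Lipschitz constant $L$, and $\dot u\ge1/2$ wherever $u\le9$. Let $H$ be smooth and nondecreasing, with $H'=1$ on $[-5,5]$ and $H'=0$ outside $[-6,6]$. Define
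$$\mathcal V(x,x')=e^{-(4L+4)(H(u(x))+H(u(x')))}\|x-x'\|^2.$$
Since $H$ is bounded, $\mathcal V$ has quadratic bounds. The exponential factor never increases along trajectories. If both points are outside the support of $\varphi$, then $\dot{\mathcal V}\le-2\mathcal V$. Otherwise, $\dot{\mathcal V}\le(2L-(4L+4)/2)\mathcal V=-2\mathcal V$. So Assumption 1 holds.

*The specification.* Let $X^0=R\cap\{u=0,\ |y|\le4\}$. Every trajectory from $X^0$ stays in $R$ until $u=4$, and satisfies $u\ge4$ afterwards. All these trajectories stay in a fixed ball around $x^*$.

Let $Y_S$ be a closed box containing that ball in its interior, with the obstacle $\{2<u<3,\ |y|<1\}$ removed. Apply the constant mode $1$ if initially $\tilde y\ge0$, and $-1$ otherwise. Then $|y|\ge u-1/4$ while $u\le4$, so the obstacle is avoided with a uniform margin. Fix $\varepsilon>0$ with $X^0\subseteq X_\varepsilon$.

*An unsafe trajectory.* Fix $\tau$, $\eta$ and $\mathcal K_d$. Since $\eta/\sqrt n\ge\tau$, there is $s\in[\tau,2\tau)$ such that $\eta/\sqrt n$ is an integer multiple of $s$. All thresholds of $Q_\eta$ then lie in $s\mathbb Z$. We take $x_3=s/\tau$, $0\le x_4<s$ and $x_i=0$ for $i>4$. This fixes all coordinates of $Q_\eta(x)$ except the first two.

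At step $k$, we have $u=ks$. On this line, $x_1$ or $x_2$ belongs to $s\mathbb Z$ only if $y\in\Lambda_k=s(k+2\mathbb Z)$. Hence the mode is constant on each open interval between consecutive points of $\Lambda_k$. For $a\in\Lambda_k$, let $\pi_k(a,+)$ and $\pi_k(a,-)$ be the modes immediately to the right and to the left of $a$. Then
$$\pi_k(a,+)=\pi_k(a+2s,-).\tag{11}$$
Define $A_0=\Lambda_0\cap[-3,3]$ and
$$A_{k+1}=\{a+s\,\pi_k(a,\sigma):a\in A_k,\ \sigma\in\{+,-\}\}.$$
The two successors of a point are equal or adjacent in $\Lambda_{k+1}$. By (11), adjacent points have a pair of adjacent successors. By induction, each $A_k$ consists of consecutive points of $\Lambda_k$.

Let $K=\lfloor2/s\rfloor+1$. We have $\max A_K\ge1-3s>0$, and similarly $\min A_K<0$. Hence there are points $a_0,\dots,a_K$ and signs $\sigma_0,\dots,\sigma_{K-1}$ with
$$a_0\in A_0,\qquad a_{k+1}=a_k+s\,\pi_k(a_k,\sigma_k),\qquad |a_K|\le s.$$

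Some rational polynomial has the strict sign $\sigma_k$ at $ks$ for every $k<K$. It equals $W_j$ for some $j$ with $2^{-j}<s$. Take $x_4=2^{-j}$. Then $|w(ks,x_4)|<s$ for $k\le K$, and $w(ks,x_4)$ has sign $\sigma_k$ for $k<K$.

Start from the state of $X^0$ with these values of $x_3,x_4$ and with $\tilde y=a_0$. If $\tilde y=a_k$ at step $k$, then $y$ lies in the open interval on side $\sigma_k$ of $a_k$. The controller therefore applies $\pi_k(a_k,\sigma_k)$, and $\tilde y=a_{k+1}$ at the next step. At step $K$ we obtain $2<u<3$ and $|y|<2s<1$. The state is in the obstacle. ∎

For this system, every correct controller stored as an array indexed by $Q_\eta(Y_S)$ has $\Omega(\tau^{-n})$ entries, whatever the synthesis method. Theorem 1 nevertheless provides, at a resolution of the same order $\tau$, a correct controller stored in $O(\log(1/\tau))$ nodes.

## 5. Conclusion

For safety with a fixed margin under Assumption 1, the worst-case size of a tree controller is $\Theta(\log(1/\tau))$ and its worst-case depth is $\log_2\log(1/\tau)+O(1)$, in every dimension $n\ge2$. For $n\ge4$, the scaling $\eta=O(\tau)$ of the uniform quantizer in [1] cannot be relaxed in general.

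Our upper bound does not cover reachability. Lemma 2 avoids equilibria of the convexified dynamics on one level set of the barrier, whereas reaching a target requires crossing a whole range of levels. Treating that case, and obtaining constants small enough for practical synthesis, remain open.
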